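# Necessary and sufficient conditions for spectral convergence in graph-based multi-manifold clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study graph Laplacians built on samples from a union of possibly intersecting manifolds, and ask when their spectra approximate that of the tensorized Laplacian, which treats each manifold separately. García Trillos, He and Li proved that it suffices to keep every short edge within each manifold and to have few edges between manifolds. We replace the number of faulty edges by a capacity. For graphs with no missing edges, we show that the eigenvalue error is comparable to this capacity, up to the sampling error, so that vanishing capacity is necessary and sufficient for convergence. Our bounds also allow missing edges, and they improve the known estimates for eigenvectors. We then construct a graph that, with high probability, has neither faulty nor missing edges, even in the presence of tangential intersections, self-intersections and different dimensions. If $m\ge2$ is the largest dimension, its eigenvalues and eigenvectors converge at rate $n^{-2/(m+2)}$, up to logarithms. The best previous rate for intersecting manifolds was $n^{-2/(5m-2)}$.

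**Keywords:** multi-manifold clustering, graph Laplacian, spectral convergence, capacity, discrete to continuum limit.

## 1. Introduction

Multi-manifold clustering (MMC) asks for a partition of a data set according to which of several unknown manifolds generated each point. The spectral approach places weights on pairs of points, forms a graph Laplacian, and clusters the data using its first eigenvectors. Near an intersection, a rule for choosing the weights can make two kinds of mistakes: it can join points of different manifolds, and it can fail to join neighbors on the same manifold. This paper determines what these mistakes cost.

Suppose that $n$ points are drawn from the mixture $\sum_l w_l\rho_l\,d\mathrm{vol}_{\mathcal M_l}$ on manifolds $\mathcal M_1,\dots,\mathcal M_N$. The target is the tensorized Laplacian
$$\Delta_{\mathcal M}f=(w_1\Delta_{\mathcal M_1}f_1,\dots,w_N\Delta_{\mathcal M_N}f_N),\qquad \Delta_{\mathcal M_l}f_l=-\rho_l^{-1}\operatorname{div}(\rho_l^2\nabla f_l),$$
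whose kernel is spanned by the indicators of the manifolds.

García Trillos, He and Li [GHL] consider graphs that agree with an $\varepsilon$-proximity graph on each manifold (*full inner connectivity*) and have at most $N_0$ edges between any two manifolds. When all dimensions equal $m$, they bound the eigenvalue error by a multiple of
$$\frac{N_0}{n^2\varepsilon^{m+2}}+\varepsilon+\frac{(\log n/n)^{1/m}}{\varepsilon},\tag{1.1}$$
and the eigenvector error by its square root. They call the vanishing of the first term *sparse outer connectivity*.

Our first main result (**Theorem 2.5**) replaces (1.1) by
$$\kappa+\nu+\zeta,\qquad \zeta=\varepsilon^2+\frac{\log n}{n\varepsilon^m}+\frac{\log n}{\sqrt n},\tag{1.2}$$
and proves a converse. Here $\kappa$ is a capacity of the faulty edges, never larger in order than the first term of (1.1), and $\nu$ measures the missing edges. **Theorem 2.7** gives the corresponding eigenvector bounds. For graphs obtained by pruning a proximity graph, $\kappa$ can be replaced by the $N$-th graph eigenvalue, which is observable (**Corollary 2.8**).

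Our second main result (**Theorem 3.3**) is a graph, built from unlabeled data, for which $\kappa=\nu=0$ with high probability. The table gives the resulting exponents $r$ in the rate $n^{-r}$, for $m\ge2$ and up to logarithms.

| | Eigenvalues | Eigenvectors, $L^2$ | Eigenvectors, discrete $H^1$ |
|---|---|---|---|
| García Trillos, He and Li [GHL] | $1/(3m-1)$ | $1/(6m-2)$ | not treated |
| Chen and Li [CL] | $2/(5m-2)$ | $2/(5m-2)$ | $2/(5m-2)$ |
| Corollary 3.4 | $2/(m+2)$ | $2/(m+2)$ | $2/(m+4)$ |

### 1.1 Related work

#### 1.1.1 Spectral clustering and manifold learning

On a single manifold, rates of spectral convergence were obtained with discretization and interpolation maps in [BIK, GGHS, CG]. García Trillos, Li and Venkatraman [GLV] reached the rate $n^{-2/(m+4)}$ by estimating residuals in a dual norm. We use both ideas, together with the Aubin–Nitsche duality argument from finite element theory. Chaubet and Divol [CD] found the minimax rates when the manifold is known.

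Capacities are a classical measure of the eigenvalue shift caused by removing a small set from a domain; see [Co, AFHL], and [BS] for an abstract version. Our capacity is modeled on the $u$-capacity of [AFHL], and algebraically it is a parallel sum of quadratic forms [AD]. The additional point here is that the capacity of one fixed embedding of the manifolds controls the eigenvalue error from above and below, uniformly over all sets of faulty edges.

#### 1.1.2 Multi-manifold clustering

Graphs for MMC have been built from local PCA [ALZ], local linear approximations [ACL], constrained paths [GHL] and simplex paths [CLN]. The closest work to ours, besides [GHL], is that of Chen and Li [CL]. They sharpen the analysis of the path graph of [GHL]. They also prove a minimax lower bound, which is $n^{-2/(m+4)}$ for $C^2$ densities and $H^1$ loss, and attain it when the manifolds and labels are known. Bungert and Slepčev [BuS] show, without rates, that plain proximity graphs separate manifolds that meet in codimension at least two.

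Our construction draws on the local polynomial fits of Aamari and Levrard [AL] and on the use of slabs by Aamari and Berenfeld [AB] to detect intersecting layers.

### 1.2 Contributions and outline

- We prove two-sided eigenvalue bounds, which turn the sufficient condition of [GHL] into a necessary and sufficient one.
- We allow missing edges, and faulty edges of any length and weight.
- We bound the eigenvector error with the optimal power of $\kappa$, which is $\frac12+\frac1m$ for $m\ge3$.
- We construct a graph that recovers the spectra of all the manifolds, whatever their dimensions, with no angle condition at the intersections.

Section 2 states the general results and Section 3 treats the construction. Section 4 contains examples, including the exact order of the error for plain proximity graphs. The general results are proved in Appendix A.

## 2. Set up and main results

Let $\mathcal M$ be the disjoint union of smooth, compact, connected manifolds $\mathcal M_1,\dots,\mathcal M_N$ without boundary. Let $m(x)\ge1$ be the dimension at $x$, and let $m=\max_x m(x)$. A smooth immersion $\iota:\mathcal M\to\mathbb R^d$ induces a metric with geodesic distance $d_{\mathcal M}$, which is infinite between components. Nothing is assumed in this section about how the images intersect. Fix a small $r_0>0$ such that
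$$d_{\mathcal M}(x,y)\le2|\iota x-\iota y|\quad\text{whenever }d_{\mathcal M}(x,y)\le4r_0.\tag{2.1}$$

The points $X=\{x_1,\dots,x_n\}$, $n\ge2$, are i.i.d. with law $\mu=p\,d\mathrm{vol}$, where $p=w_l\rho_l$ on $\mathcal M_l$ is positive and $C^2$. Only the points $\iota x_i$ are observed. We write $\mu_n$ for the empirical measure, and $\langle\cdot,\cdot\rangle_n$ and $\langle\cdot,\cdot\rangle_\mu$ for the inner products of $L^2(\mu_n)$ and $L^2(\mu)$.

**Assumption 1.** The profile $\eta:[0,\infty)\to[0,1]$ has bounded variation, vanishes on $(1,\infty)$, and has a positive infimum on $[\frac14,\frac12]$.

This includes the annular profiles of [GHL]. Let $\sigma_k=\int_{\mathbb R^k}y_1^2\,\eta(|y|)\,dy$. The *reference weights*, which one would use if $\mathcal M$ were known, are
$$\omega^*_{xy}=\frac{\eta(|\iota x-\iota y|/\varepsilon)}{\sigma_{m(x)}\,\varepsilon^{m(x)+2}}\ \mathbf 1\{0<d_{\mathcal M}(x,y)\le2\varepsilon\}.$$

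### 2.1 Inner connectivity and the capacity of a graph

A *graph* is any symmetric nonnegative array $\omega$ on $X\times X$. It may depend on the data in any way. Its Laplacian and energy are
$$\mathcal Lu(x)=\frac2n\sum_y\omega_{xy}(u(x)-u(y)),\qquad b(u,v)=\frac1{n^2}\sum_{x,y}\omega_{xy}(u(x)-u(y))(v(x)-v(y)),$$
so that $b(u,v)=\langle\mathcal Lu,v\rangle_n$. We abbreviate $b(u,u)$ to $b(u)$. The *inner*, *outer* and *missing* weights are
$$\omega^I=\min(\omega,\omega^*),\qquad\omega^O=\omega-\omega^I,\qquad\omega^D=\omega^*-\omega^I.$$
Their energies are $b_I,b_O,b_D$, and that of $\omega^*$ is $b_*$. The discrete $H^1$ norm is given by $\|v\|_a^2=b_I(v)+\|v\|_n^2$.

**Definition 2.1.** Let $\alpha\in(0,1]$. A graph is *$\alpha$-inner connected* if
$$\frac1n\sum_y\min\{\omega^I_{xy},\omega^I_{x'y}\}\ge\alpha\varepsilon^{-2}\qquad\text{for all }x,x'\in X\text{ with }d_{\mathcal M}(x,x')\le\alpha\varepsilon.$$

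In words, very close points must share a fixed fraction of their neighbors. For small $\alpha$, the reference graph has this property with high probability (Lemma A.6). Hence so does any graph in which each vertex loses only a small fixed fraction of its reference degree, after halving $\alpha$.

Fix a smooth embedding $G$ of $\mathcal M$ in a Euclidean space. If $\iota$ is injective on each $\mathcal M_l$, we take $G=(\iota,\mathbf 1_{\mathcal M_1},\dots,\mathbf 1_{\mathcal M_N})$.

**Definition 2.2.** For $g:X\to\mathbb R$ let
$$\operatorname{cap}(g)=\min_{v:X\to\mathbb R}\big\{\|v\|_a^2+b_O(g-v)\big\},\tag{2.2}$$
and for vector-valued $g$ sum over the coordinates. The *capacity* and the *missing energy* of the graph are
$$\kappa=\operatorname{cap}(G),\qquad\nu=\frac1{n^2}\sum_{\omega^D_{xy}>0}\omega^D_{xy}\,d_{\mathcal M}(x,y)^2.$$

**Remark 2.3.** In the equal-dimensional setting of [GHL], with weights rescaled as above, $\nu=0$. Taking $v=0$ in (2.2) gives $\kappa\le b_O(G)\le CN_0/(n^2\varepsilon^{m+2})$. The capacity can be much smaller than this, because a function can bend to accommodate the faulty edges.

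### 2.2 Basic properties of the spectrum of $\Delta_{\mathcal M}$

The operator $\Delta_{\mathcal M}=-p^{-1}\operatorname{div}(p^2\nabla\,\cdot)$ is associated with the form $D(f,g)=\int\nabla f\cdot\nabla g\,p^2\,d\mathrm{vol}$ on $L^2(\mu)$. Let $0=\lambda_1=\dots=\lambda_N<\lambda_{N+1}\le\cdots$ be its eigenvalues, with orthonormal eigenfunctions $f_k$. By elliptic regularity, $T_0=(1+\Delta_{\mathcal M})^{-1}$ is an isomorphism from $L^q$ to $W^{2,q}$ for $2\le q<\infty$, and $f_k\in C^2\cap H^3$.

We need the following standard fact, which is a qualitative form of the spectral embedding of [BBG].

**Lemma 2.4.** *There is $K_0$ such that $(f_1,\dots,f_K)$ is an embedding of $\mathcal M$ for all $K\ge K_0$.*

*Proof.* The span of the $f_k$ is invariant under $T_0$. So if it is dense in $L^q$, it is dense in $W^{2,q}$. Starting from $q=2$ and iterating with the Sobolev embedding, we find that it is dense in $C^1$. Embeddings form a $C^1$-open set, so some linear image of some $(f_1,\dots,f_{K_0})$ is an embedding. ∎

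### 2.3 Convergence results

Let $\lambda^n_1\le\lambda_2^n\le\cdots$ be the eigenvalues of $\mathcal L$, with orthonormal eigenvectors $u_k$. With $\zeta$ as in (1.2), put
$$\theta=\sqrt{\frac{\log n}{n\varepsilon^m}},\qquad\chi=\varepsilon^2+\theta,\qquad\mathcal E_K=\max_{k\le K}|\lambda_k^n-\lambda_k|.$$
Fix $\alpha\in(0,1]$, $A\ge1$, and $K$ with $\lambda_K<\lambda_{K+1}$. The constants $c,C>0$ may depend on these, on the model, and on $\eta$ and $G$. They do not depend on $n$, $\varepsilon$ or the graph.

**Theorem 2.5 (Two-sided bounds for eigenvalues).** *Suppose $\zeta\le c$. With probability at least $1-n^{-A}$, the following hold simultaneously for all $\alpha$-inner connected graphs.*

1. *If $\kappa+\nu\le c$, then $\mathcal E_K\le C(\kappa+\nu+\zeta)$.*
2. *If $K\ge K_0$, then*
$$\kappa\le C(\mathcal E_K+\nu+\zeta)\qquad\text{and}\qquad\nu\le C(\mathcal E_K+\kappa+\zeta).$$

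**Remark 2.6.**

1. Consider a sequence of $\alpha$-inner connected graphs with $\zeta\to0$ and $\nu\to0$; full inner connectivity is a special case. By the Borel–Cantelli lemma, almost surely,
$$\lambda_k^n\to\lambda_k\ \text{ for every }k\quad\Longleftrightarrow\quad\kappa\to0.$$
2. If $\nu=0$, $\kappa\le c$ and $K\ge K_0$, then $\mathcal E_K+\zeta\asymp\kappa+\zeta$.
3. For $m\ge2$, $\zeta$ is of smaller order than the last two terms of (1.1). On the other hand, unlike [GHL], we do not track how the constants depend on the index of the eigenvalue.

Let $\Theta(s)=s^{1/m}$ if $m\ge3$, and $\Theta(s)=\sqrt{s\log(e/s)}$ if $m\le2$, with $\Theta(0)=0$.

**Theorem 2.7 (Convergence rate for eigenvectors).** *On the event of Theorem 2.5, consider an $\alpha$-inner connected graph with $s:=\kappa+\nu\le c$. For every $k\le K$ there is a normalized eigenfunction $f$ of $\Delta_{\mathcal M}$ with eigenvalue $\lambda_k$ such that*
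$$\|u_k-f\|_n\le C\zeta+C\,\Theta(s)\,(\sqrt s+\chi),\qquad\|u_k-f\|_a\le C(\sqrt s+\chi).$$

### 2.4 Local graphs and mixed dimensions

Suppose that $\iota$ is injective on each $\mathcal M_l$. Call a graph *local* if its outer edges join different manifolds and $\frac1n\sum_y\omega^O_{xy}|\iota x-\iota y|^2\le C_0$ for all $x$, where $C_0$ is fixed. When the dimensions agree, every subgraph of the ambient $\varepsilon$-proximity graph is local with high probability.

**Corollary 2.8.** *On the event of Theorem 2.5, every local $\alpha$-inner connected graph satisfies $\kappa\le C\lambda_N^n$, where $C$ also depends on $C_0$. If $K\ge K_0$, then*
$$\lambda^n_N+\nu\le C(\mathcal E_K+\zeta).$$
*If also $\lambda_N^n+\nu\le c$, then $\mathcal E_K+\zeta\asymp\lambda_N^n+\nu+\zeta$.*

Thus, when $\zeta\to0$, the spectrum of such a graph converges if and only if $\lambda_N^n\to0$ and $\nu\to0$.

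None of these results requires equal dimensions, because $\omega^*$ is scaled by the local dimension. With the single scaling used in [GHL], only the manifolds of largest dimension contribute nonzero eigenvalues. The graph of the next section finds the correct scaling from the data.

## 3. Proximity graphs with patch constraints

We now need a condition on the intersections. Let
$$\operatorname{sep}(x)=\inf\{|\iota x-\iota y|:\ d_{\mathcal M}(x,y)\ge r_0\}.$$

**Assumption 2.** There are $\gamma,C>0$ such that $\mu(\operatorname{sep}\le t)\le Ct^\gamma$ for all $t>0$.

This holds whenever the contacts have bounded order. Indeed, suppose that wherever two sheets meet, a local defining map of either one, restricted to the other, has a nonzero derivative of order at most $k$. The one-dimensional sublevel set estimate, Fubini's theorem and compactness then give $\gamma=1/k$. In particular, the angle condition of [GHL, CL] gives $\gamma=1$.

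Fix an integer $q\ge1$. For $1\le k\le d$, set
$$H=\lceil\log n\rceil,\qquad r_k=H^3n^{-1/k},\qquad\tau_k=Hr_k^{q+1}.$$

**Definition 3.1.** A *$k$-patch* is a polynomial map $P:[-r_k,r_k]^k\to\mathbb R^d$ of degree at most $q$ such that $DP(0)$ is an isometry and all coefficients of degree at least two have norm at most $H$. Divide the cube into $H^k$ congruent subcubes. The patch is *supported* if the image of each subcube comes within $\tau_k$ of an observed point.

**Definition 3.2.** Two data points are *linked* if, for some $k$, both lie within $\tau_k$ of the image of the same supported $k$-patch. Let $\hat m(x)$ be the largest $k$ for which $\iota x$ lies within $\tau_k$ of the image of a supported $k$-patch, or $0$ if there is none. The *patch-constrained graph* has
$$\omega_{xy}=\sigma_k^{-1}\varepsilon^{-k-2}\,\eta(|\iota x-\iota y|/\varepsilon)$$
if $x\ne y$, $\hat m(x)=\hat m(y)=k\ge1$, and $x$ and $y$ are joined by a chain of links of total Euclidean length at most $4\varepsilon$. All other weights are zero.

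**Theorem 3.3.** *Suppose Assumption 2 holds and $0<\varsigma<\gamma(q+1)/m-1$. For all large $n$, with probability at least $1-n^{-\varsigma}$, the patch-constrained graph equals $\omega^*$ for every $\varepsilon\le r_0/8$. On the same event, the connected components formed by the links are exactly the sets $X\cap\mathcal M_l$.*

Under the assumptions of [GHL], any $q\ge m$ will do. Applying Theorems 2.5 and 2.7 with $\kappa=\nu=0$ gives the following.

**Corollary 3.4.** *Under the assumptions of Theorem 3.3, fix $k$. For large $n$, with probability at least $1-2n^{-\varsigma}$, the patch-constrained graph satisfies the following, for a normalized eigenfunction $f$ with eigenvalue $\lambda_k$.*

1. *If $\varepsilon=(\log n/n)^{1/(m+2)}$, then*
$$|\lambda_k^n-\lambda_k|+\|u_k-f\|_n\le C\Big(\frac{\log n}n\Big)^{\frac2{m+2}}+C\frac{\log n}{\sqrt n}.$$
2. *If $\varepsilon=(\log n/n)^{1/(m+4)}$, then*
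$$|\lambda_k^n-\lambda_k|+\|u_k-f\|_a\le C\Big(\frac{\log n}n\Big)^{\frac2{m+4}}.$$

**Remark 3.5.** The exponent in part 2 is that of the minimax lower bound in [CL], which is stated for the continuum $H^1$ norm. We do not claim that part 1 is minimax; on a known manifold, faster rates are available for $m\ge3$ [CD].

The graph is computable in polynomial time for fixed $d$ and $q$. It is determined by $O(nH^d)$ semialgebraic conditions of bounded complexity on a fixed number of coefficients, and the realizable truth patterns of such conditions can be listed in polynomial time [BPR]. We do not claim that this procedure is practical.

### 3.1 Proof of Theorem 3.3

Choose finitely many geodesic balls $U_1,\dots,U_S$ of radius $r_0/4$ whose concentric halves cover $\mathcal M$. Let $\pi_j$ be the nearest-point projection onto $\iota(U_j)$. It is smooth, with bounded derivatives, on a fixed neighborhood of the image of the half ball.

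**Lemma 3.6.** *For large $n$, the image of every supported $k$-patch lies within $H^Cr_k^{q+1}$ of a single $\iota(U_j)$, and $\dim U_j\ge k$.*

*Proof.* Write $r=r_k$. For some $j$, at least $H^k/S$ subcubes have images that come within $\tau_k$ of the image of the $j$-th half ball. Let $E$ be the union of these subcubes. The patch has diameter $O(r)$, so $\Psi=P-\pi_j\circ P$ is smooth on the cube. Its derivatives of order at most $q+1$ are bounded by $H^C$.

Let $Y$ be the Taylor polynomial of $\Psi$ of degree $q$ at $0$, and let $M=\max|Y|$ over the cube. Then $|Y-\Psi|\le H^Cr^{q+1}$, so $|Y|\le H^Cr^{q+1}$ at some point of each subcube of $E$. Markov's inequality for polynomials gives $|DY|\le CM/r$. Hence
$$\sup_E|Y|\le H^Cr^{q+1}+CM/H.$$

The Remez inequality of [BG] states that, for a polynomial $Y$ of degree at most $q$, a convex body $Q\subset\mathbb R^k$ and a measurable $E\subset Q$,
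$$\max_Q|Y|\le(4k|Q|/|E|)^q\sup_E|Y|.$$
Here $|Q|/|E|\le S$. For large $n$ we can therefore absorb the term $CM/H$, and obtain $M\le H^Cr^{q+1}$. This proves the distance bound.

It also gives $|D\Psi(0)|\le CM/r\to0$. Since $D\Psi(0)=(I-D\pi_j)DP(0)$ and $DP(0)$ is an isometry, $D\pi_j$ has rank at least $k$. ∎

*Proof of Theorem 3.3.* By the lemma, only patches with $k\le m$ are supported. Put $\tau=H^Cr_m^{q+1}+\tau_m$. Consider the event on which

- every $x\in X$ has $\operatorname{sep}(x)>\tau$, and
- on each component of dimension $k$, every geodesic ball of radius $\frac12H^2n^{-1/k}$ contains a sample point.

The first condition fails with probability at most $Cn\tau^\gamma$. By a covering argument, the second fails with probability at most $Cn\exp(-cH^2)$. The sum is below $n^{-\varsigma}$ for large $n$. We work on this event.

*Links are correct.* Suppose $x$ and $y$ are linked through a $k$-patch. By the lemma, there are $x',y'$ in a common $U_j$ with $|\iota x-\iota x'|\le\tau$ and $|\iota y-\iota y'|\le\tau$. The bound on $\operatorname{sep}$ forces $d_{\mathcal M}(x,x')<r_0$ and $d_{\mathcal M}(y,y')<r_0$. Thus $m(x)\ge k$ and $d_{\mathcal M}(x,y)\le3r_0$. By (2.1), $d_{\mathcal M}(x,y)\le2|\iota x-\iota y|$.

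*There are enough links.* Let $x\in X$ and $k=m(x)$. For large $n$, the degree $q$ Taylor polynomial of $\iota\circ\exp_x$ is a $k$-patch, and it is within $\tau_k$ of $\iota\circ\exp_x$ on the cube. The image of each subcube under $\exp_x$ contains a ball of radius $\frac12H^2n^{-1/k}$, so this patch is supported. Consequently $\hat m(x)=m(x)$, and $x$ is linked to every sample point within geodesic distance $r_k$.

Now let $x,y$ lie on this component with $d_{\mathcal M}(x,y)>r_k$. Cut a minimizing geodesic into pieces with lengths in $[r_k/4,r_k/2]$, and move each interior division point by at most $r_k/8$ to a sample point. This gives a chain of links of length at most $2d_{\mathcal M}(x,y)$. The claim about connected components follows.

*Comparison of the weights.* If $\omega^*_{xy}>0$, then $d_{\mathcal M}(x,y)\le2\varepsilon$, so a chain of length at most $4\varepsilon$ exists. Conversely, if $\omega_{xy}>0$, the chain gives $d_{\mathcal M}(x,y)\le8\varepsilon\le r_0$. Then (2.1) gives $d_{\mathcal M}(x,y)\le2|\iota x-\iota y|\le2\varepsilon$. In both cases $\omega_{xy}=\omega^*_{xy}$. ∎

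## 4. Examples and sensitivity of the assumptions

### 4.1 Plain proximity graphs

Suppose the manifolds are embedded, have the same dimension, and satisfy the intersection assumption of [GHL]. That is, each nonempty intersection is a submanifold of smaller dimension, and its tangent space is the intersection of the two tangent spaces. Let $j$ be the smallest codimension of such an intersection. Consider the unpruned graph $\omega_{xy}=\sigma_m^{-1}\varepsilon^{-m-2}\mathbf 1\{|\iota x-\iota y|\le\varepsilon\}$, with $\eta=\mathbf 1_{[0,1]}$.

**Proposition 4.1.** *If $\zeta\le c$, then with probability at least $1-n^{-A}$ we have $\nu=0$ and*
$$\kappa\asymp\kappa_j(\varepsilon):=\begin{cases}1,&j=1,\\ 1/\log(1/\varepsilon),&j=2,\\ \varepsilon^{j-2},&j\ge3.\end{cases}$$

For $j\ge2$ and $K\ge K_0$, Theorem 2.5 gives $\mathcal E_K+\zeta\asymp\kappa_j(\varepsilon)+\zeta$. This quantifies the dichotomy in [BuS]. When $j=2$, one has $N_0\asymp n^2\varepsilon^{m+2}$, so the spectrum converges although sparse outer connectivity fails.

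### 4.2 The exponent for eigenvectors

Let $m\ge3$. Let $f_k$ belong to a simple positive eigenvalue and live on a component of dimension $m$. Take a small ball $B$ of radius $r$, centered at a point $o$ where $\nabla f_k\ne0$. Let $\varepsilon\ll r$ and $\zeta\le c$, and add to $\omega^*$ edges of arbitrarily large weight between all sample points in $B$.

Let $\phi$ be a cutoff at scale $r$ that equals one on $B$. The competitor $v=\phi\,(G-G(o))$ in (2.2) shows that $\kappa\le Cr^m$. Since $b(u_k)\le C$, the vector $u_k$ is arbitrarily close to a constant on $B$. Hence $\|u_k\pm f_k\|_n\ge cr^{1+m/2}$. So the power $\kappa^{1/2+1/m}$ in Theorem 2.7 cannot be improved.

### 4.3 Contacts of infinite order

Assumption 2 cannot simply be dropped. Let $\phi$ be smooth and $2\pi$-periodic, vanishing to infinite order at $0$ and $\pi$, and positive elsewhere. Sample uniformly from the union of the polar curves $r=1$ and $r=1+\phi$. Exchanging their lower halves produces two other smooth closed curves with the same sampling law. The longer curve is now strictly shorter than before, so $\lambda_3$ has changed. No estimator is consistent for both configurations.

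## Appendix A. Proofs of main results

Throughout, $\delta=\varepsilon+\theta$, $s=\kappa+\nu$ and $\Theta=\Theta(s)$. We use the elementary bounds $\delta^2+\chi^2\le C\zeta$, $\zeta\le C\chi$, and $\sqrt s\le\Theta$ for $s\le1$.

### A.1 Discrete Dirichlet energies

Let $a(u,v)=b_I(u,v)+\langle u,v\rangle_n$. Let $\mathcal L_I$ and $\mathcal L_*$ be the Laplacians of $\omega^I$ and $\omega^*$, and put $T=(1+\mathcal L)^{-1}$ and $T_I=(1+\mathcal L_I)^{-1}$.

The minimizer $Rg$ in (2.2) is linear in $g$. It is characterized by $a(Rg,v)=b_O(g-Rg,v)$ for all $v$. It follows that $\operatorname{cap}$ is a nonnegative quadratic form, with bilinear form $\operatorname{cap}(g,g')=a(Rg,g')$, and that
$$\|Rg\|_a^2\le\operatorname{cap}(g)\le\|g\|_a^2.$$
The function $u=T_I\psi-RT_I\psi$ satisfies $a(u,v)+b_O(u,v)=\langle\psi,v\rangle_n$ for all $v$. Therefore
$$T=T_I-RT_I,\qquad\langle\psi,(T_I-T)\psi'\rangle_n=\operatorname{cap}(T_I\psi,T_I\psi').\tag{A.1}$$
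In particular, $0\le T\le T_I\le1$.

**Lemma A.1 (Chain rule).** *Suppose $\frac1n\sum_y\omega^*_{xy}\le C\varepsilon^{-2}$ for all $x\in X$. Let $\Phi:\mathcal M\to\mathbb R^J$ be $C^1$ and let $F\in C^2_c(\mathbb R^J)$. Then*
$$\operatorname{cap}(F\circ\Phi)^{1/2}\le C\|\nabla F\|_\infty\operatorname{cap}(\Phi)^{1/2}+C\|\nabla\Phi\|_\infty\|\nabla^2F\|_\infty\|R\Phi\|_n.$$

*Proof.* Let $V=R\Phi$, and use the competitor $v=F(\Phi)-F(\Phi-V)$. Then
$$b_O(F\circ\Phi-v)\le\|\nabla F\|_\infty^2\,b_O(\Phi-V),\qquad|v|\le\|\nabla F\|_\infty|V|.$$
Changing first $\Phi(x)$ to $\Phi(y)$ and then $V(x)$ to $V(y)$ gives
$$|v(x)-v(y)|\le\|\nabla^2F\|_\infty|V(x)|\,|\Phi(x)-\Phi(y)|+\|\nabla F\|_\infty|V(x)-V(y)|.$$
Square this and sum against $\omega^I$, using $|\Phi(x)-\Phi(y)|\le2\varepsilon\|\nabla\Phi\|_\infty$ on inner edges. ∎

By the tubular neighborhood theorem, every $g\in C^2(\mathcal M)$ can be written as $F\circ G$ with $\|F\|_{C^i}\le C\|g\|_{C^i}$ for $i=1,2$. Hence
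$$\operatorname{cap}(g)^{1/2}\le C\|g\|_{C^1}\sqrt\kappa+C\|g\|_{C^2}\|RG\|_n\le C\|g\|_{C^2}\sqrt\kappa.\tag{A.2}$$

### A.2 Discretization and interpolation maps

Let $h=\alpha\varepsilon/5$. Let $\{o_i\}$ be a maximal $h$-separated subset of $\mathcal M$, with Voronoi cells $Q_i$. Then $\mu(Q_i)\asymp\varepsilon^{m(o_i)}$. Write $i\sim j$ if $d_{\mathcal M}(o_i,o_j)\le3\varepsilon$. Each index has boundedly many neighbors, and reference edges only join neighboring or equal cells.

Let $\{\phi_i\}$ be a smooth partition of unity subordinate to the balls $B(o_i,2h)$, with $|\nabla\phi_i|\le C/\varepsilon$. For $v:X\to\mathbb R$, let $v_i$ be its average over $X\cap Q_i$, and set
$$\bar v=\sum_iv_i\mathbf 1_{Q_i},\qquad\mathcal Iv=\sum_iv_i\phi_i.$$
For $z\in C^j(\mathcal M)$, set
$$[z]_j^2=\sum_i\mu(Q_i)\,\|z\|^2_{C^j(B(o_i,3\varepsilon))}.$$

For small $r$, define a linear smoothing operator $S_r$ as follows. Split a function with a fixed partition of unity, mollify each piece at scale $r$ in a chart, and sum. Let $\bar m=\max(m,2)$. Let $\Xi(r)=r^{1-m/2}$ if $m\ge3$, and $\Xi(r)=\sqrt{\log(e/r)}$ otherwise. The usual properties of mollifiers show that $S_r$ is uniformly bounded on $H^j$ and $C^j$ for $j\le2$, and that
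$$\|z-S_rz\|_{H^1}\le Cr\|z\|_{H^2},\qquad[S_\varepsilon z]_j\le C\|z\|_{H^j}\quad(j=1,2),\tag{A.3}$$
$$\|S_rz\|_{C^1}\le C\,\Xi(r)\|z\|_{H^2},\qquad\|S_rz\|_{C^2}\le Cr^{-\bar m/2}\|z\|_{H^2}.\tag{A.4}$$
The second bound in (A.3) follows from the Cauchy–Schwarz inequality on balls of radius $C\varepsilon$. The bounds (A.4) follow from the same inequality in Fourier variables.

Define the residual $\operatorname{res}_k(v)=b_*(f_k,v)-\lambda_k\langle f_k,v\rangle_n$. The next two propositions hold on the event of Lemma A.5 below, for all $\alpha$-inner connected graphs.

**Proposition A.2 (Consistency).** *Let $v:X\to\mathbb R$ and $j,k\le K$.*

1. *For $z\in C^2(\mathcal M)$,*
$$|\langle z,v\rangle_n-\langle z,\bar v\rangle_\mu|\le C\delta[z]_1\|v\|_n,\qquad|b_*(z,v)-D(z,\mathcal Iv)|\le C\delta[z]_2\|v\|_a.$$
2. *$|\operatorname{res}_k(v)|\le C\chi\|v\|_a$.*
3. *For $z\in H^2(\mathcal M)$, $|\operatorname{res}_k(S_\varepsilon z)|\le C\zeta\|z\|_{H^2}$. Moreover,*
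$$|\operatorname{res}_k(f_j)|+|\langle f_j,f_k\rangle_n-\mathbf 1_{j=k}|\le C\zeta.$$

**Proposition A.3 (The dual problem).** *Suppose $s\le c$. For $\|\psi\|_n=1$, let $g_\psi=S_\varepsilon T_0\bar\psi$. Then*
$$b_D(g_\psi)^{1/2}\le C\Theta,\qquad\|T_I\psi-g_\psi\|_a\le C(\delta+\Theta).$$
*Moreover, $\|Rv\|_n\le C(\delta+\Theta)\operatorname{cap}(v)^{1/2}$ for every $v$.*

### A.3 Preliminary local energy estimates

Let $D_\varepsilon$ and $\mathcal L_\varepsilon$ be defined like $b_*$ and $\mathcal L_*$, with $\mu$ in place of $\mu_n$.

**Lemma A.4.** *For $i=1,2$,*
$$|D_\varepsilon(z,g)-D(z,g)|\le C\varepsilon^i\|z\|_{H^{i+1}}\|g\|_{H^1}.$$
*Also,*
$$|\mathcal L_\varepsilon z(x)|\le C\|z\|_{C^2(B(x,2\varepsilon))},\qquad\|\mathcal L_\varepsilon z-\Delta_{\mathcal M}z\|_\mu\le C\varepsilon\|z\|_{H^3}.$$

*Proof.* By density we may take $z$ and $g$ smooth. Work on a component of dimension $k$. Write $y=\exp_xw$ with $|w|\le2\varepsilon$. The Jacobian of the exponential map is $\mathcal J=1+O(\varepsilon^2)$, and $|w|-C\varepsilon^3\le|\iota x-\iota y|\le|w|$.

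Let $\eta_\varepsilon(w)=\sigma_k^{-1}\varepsilon^{-k-2}\eta(|w|/\varepsilon)$. Then $|\omega^*_{xy}\mathcal J-\eta_\varepsilon(w)|$ is bounded by the radial function
$$C\varepsilon^{-k-2}\Big(\varepsilon^2+\operatorname{osc}\{\eta(t):\,|w|/\varepsilon-C\varepsilon^2\le t\le|w|/\varepsilon\}\Big)\mathbf 1_{|w|\le2\varepsilon}.$$
Since $\eta$ has bounded variation, this function has integral at most $C$.

The geodesic flow preserves $|w|$ and the Liouville measure $dw\,d\mathrm{vol}(x)$. Thus, against a radial weight, a function evaluated at $\exp_x(tw)$ has the same integral as the function evaluated at $x$. We use this with the Cauchy–Schwarz inequality to bound all remainders below. In particular, replacing $\omega^*\mathcal J$ by $\eta_\varepsilon$ changes $D_\varepsilon(z,g)$ by at most $C\varepsilon^2\|\nabla z\|_\mu\|\nabla g\|_\mu$.

Next, write $g(y)-g(x)$ as an integral along the geodesic and change variables by the flow. With $x^-=\exp_x(-tw)$ and $x^+=\exp_x((1-t)w)$, the modified form equals
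$$\int_0^1\!\!\iint\eta_\varepsilon(w)\,p(x^-)p(x^+)\,\big(z(x^+)-z(x^-)\big)\,dg_x(w)\,dw\,d\mathrm{vol}(x)\,dt.$$
Taylor's formula gives
$$p(x^-)p(x^+)=p^2+(1-2t)\,p\,dp(w)+O(\varepsilon^2),$$
$$z(x^+)-z(x^-)=dz(w)+\tfrac12(1-2t)\nabla^2z(w,w)+O\Big(\varepsilon^3\int_{-1}^1|\nabla^3z|(\exp_x\tau w)\,d\tau\Big).$$
The leading term is $D(z,g)$, by the definition of $\sigma_k$. The terms linear in $1-2t$ integrate to zero. As $\int\eta_\varepsilon\le C\varepsilon^{-2}$, the rest is at most $C\varepsilon^2\|z\|_{H^3}\|g\|_{H^1}$. Stopping both expansions one order earlier gives the case $i=1$.

Finally,
$$\mathcal L_\varepsilon z(x)=-2\int\omega^*_{xy}\,\mathcal J\,p(y)\,(z(y)-z(x))\,dw.$$
Replacing $\omega^*\mathcal J$ by $\eta_\varepsilon$ costs at most $C\varepsilon\sup_{B(x,2\varepsilon)}|\nabla z|$ pointwise, and at most $C\varepsilon\|\nabla z\|_\mu$ in $L^2$. Expand $p(y)$ and $z(y)$. The term $p\,dz(w)$ is odd and integrates to zero, which gives the pointwise bound. The quadratic terms give $-2\nabla p\cdot\nabla z-p\operatorname{div}\nabla z=\Delta_{\mathcal M}z$. The remainder has $L^2$ norm at most $C\varepsilon\|z\|_{H^3}$. ∎

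For $x\in X$, define the fluctuations
$$J_j(z;x)=\int_{Q_j}\omega^*_{xy}(z(x)-z(y))\,d(\mu_n-\mu)(y),$$
$$J_{ij}(z)=\int_{Q_i\times Q_j}\omega^*_{xy}(z(x)-z(y))\,d(\mu_n^{\otimes2}-\mu^{\otimes2}).$$

**Lemma A.5.** *If $\zeta\le c$, the following hold with probability at least $1-n^{-A}$. Here $\phi$ ranges over the constant $1$, the coordinates of $\iota$, and $f_1,\dots,f_K$, and $k\le K$.*

1. *For all $i$, $\big|\int_{Q_i}\phi\,d(\mu_n-\mu)\big|\le C\theta\mu(Q_i)$.*
2. *For all $i,j$ and $x\in X$, $|J_j(\phi;x)|\le C\theta/\varepsilon$ and $|J_{ij}(\phi)|\le C\theta\mu(Q_i)/\varepsilon$.*
3. *$\|\mathcal L_\varepsilon f_k-\lambda_kf_k\|_n\le C\delta$.*
4. *For all $z\in H^2$, the function $g=S_\varepsilon z$ satisfies*
$$|b_*(f_k,g)-D_\varepsilon(f_k,g)|+|\langle f_k,g\rangle_n-\langle f_k,g\rangle_\mu|\le C\zeta\|z\|_{H^2}.$$
*The same holds for $g=f_j$, $j\le K$, with right side $C\zeta$.*

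*Proof.* There are at most $Cn$ cells, so all union bounds below are over polynomially many events. Part 1 is Bernstein's inequality.

For $J_j$, condition on the sample point $x$. The summands are bounded by $C\varepsilon^{-m(x)-1}$ and have second moment at most $C\varepsilon^{-m(x)-2}$. Bernstein's inequality gives the bound, and omitting the point $x$ itself costs $C/(n\varepsilon)$. Next,
$$J_{ij}(\phi)=\int_{Q_i}J_j(\phi;x)\,d\mu_n(x)+\int_{Q_i}\Big[\int_{Q_j}\omega^*_{xy}(\phi(x)-\phi(y))\,d\mu(y)\Big]\,d(\mu_n-\mu)(x).$$
The bracket is deterministic and bounded by $C/\varepsilon$, so Bernstein's inequality applies again.

By Lemma A.4, $(\mathcal L_\varepsilon f_k-\lambda_kf_k)^2$ is bounded and has mean at most $C\varepsilon^2$. Its empirical mean is therefore at most $C(\varepsilon^2+\log n/n)$, which gives part 3.

For part 4, let $\mathsf H(x,y)$ be the element of the Hilbert space $(H^2)^*$ given by
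$$z\mapsto\omega^*_{xy}\,(f_k(x)-f_k(y))\,(S_\varepsilon z(x)-S_\varepsilon z(y)).$$
By (A.4), $\|\mathsf H(x,y)\|\le C\,\Xi(\varepsilon)\varepsilon^{-m(x)}\mathbf 1\{d_{\mathcal M}(x,y)\le2\varepsilon\}$. Put $\mathsf H_1(x)=\int\mathsf H(x,y)\,d\mu(y)$. The Doob martingale differences of $n^{-2}\sum_{i\ne j}\mathsf H(x_i,x_j)$ are
$$\xi_i=\frac2{n^2}\Big[\sum_{j<i}\big(\mathsf H(x_i,x_j)-\mathsf H_1(x_j)\big)+(n-i)\big(\mathsf H_1(x_i)-\mathbb E\mathsf H_1\big)\Big].$$

Multiply $\xi_i$ by the indicator that every cell $Q$ contains at most $2n\mu(Q)$ of the points $x_1,\dots,x_{i-1}$. The products are still martingale differences. They have norm at most $C\,\Xi(\varepsilon)/n$, and they equal $\xi_i$ on the event in part 1.

Pinelis' inequality [P, Theorem 3.5] states that Hilbert-valued martingale differences of norm at most $M$ satisfy
$$\mathbb P\Big(\Big\|\sum_{i\le n}\xi_i\Big\|\ge t\Big)\le2e^{-t^2/(2nM^2)}.$$
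It gives a deviation of at most $C\,\Xi(\varepsilon)\sqrt{\log n/n}$. This equals $C\varepsilon\theta$ for $m\ge3$ and is at most $C\log n/\sqrt n$ for $m\le2$, so it is at most $C\zeta$. The mean is $(1-1/n)D_\varepsilon(f_k,S_\varepsilon\,\cdot)$, and the factor $1-1/n$ costs only $C\,\Xi(\varepsilon)/n$.

The term $\langle f_k,g\rangle_n$ is an average of independent vectors and is handled by the same inequality. For $g=f_j$, repeat the argument with scalars and with $\Xi(\varepsilon)$ replaced by $1$. ∎

From now on we work on this event. We have $\frac12\mu(Q_i)\le\mu_n(Q_i)\le2\mu(Q_i)$. Hence $\frac1n\sum_y\omega^*_{xy}\le C\varepsilon^{-2}$, and $b_*(z)+\|z\|_n^2\le C[z]_1^2$.

**Lemma A.6.** *For every $\alpha$-inner connected graph and every $v$,*
$$\|v-\bar v\|_n^2+\sum_{i\sim j}\mu(Q_i)(v_i-v_j)^2+\|\bar v-\mathcal Iv\|_\mu^2\le C\varepsilon^2b_I(v),$$
$$\|\nabla\mathcal Iv\|_\mu^2+b_*(v)\le Cb_I(v).$$
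*If $\alpha$ is small enough, the reference graph is $\alpha$-inner connected.*

*Proof.* Let $\mathsf e(x)=\frac1n\sum_y\omega^I_{xy}(v(x)-v(y))^2$, so that $b_I(v)=\int\mathsf e\,d\mu_n$. Suppose $d_{\mathcal M}(x,x')\le5h=\alpha\varepsilon$. Sum the inequality
$$(v(x)-v(x'))^2\le2(v(x)-v(y))^2+2(v(x')-v(y))^2$$
against $\min\{\omega^I_{xy},\omega^I_{x'y}\}$. This gives
$$(v(x)-v(x'))^2\le2\alpha^{-1}\varepsilon^2\big(\mathsf e(x)+\mathsf e(x')\big).$$

Averaging over $x,x'$ in one cell bounds $\|v-\bar v\|_n^2$. Averaging over two cells at distance at most $h$ bounds the difference of their means. Any $i\sim j$ are connected by a bounded chain of such cells, found along a geodesic. Summing bounds the second term.

On $Q_j$ we have $\mathcal Iv-v_j=\sum_{i\sim j}(v_i-v_j)\phi_i$, which gives the two bounds involving $\mathcal Iv$. The bound on $b_*$ follows from $b_*(v)\le2b_*(v-\bar v)+2b_*(\bar v)$ and the degree bound.

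For the last claim, take a ball of radius $\varepsilon/20$ centered at distance $3\varepsilon/8$ from $x$. The cells meeting it have total empirical mass at least $c'\varepsilon^{m(x)}$, with $c'$ independent of $\alpha$. For small $\alpha$ and $\varepsilon$, all their points are at Euclidean distance between $\varepsilon/4$ and $\varepsilon/2$ from both $x$ and $x'$. Assumption 1 finishes the proof. ∎

### A.4 Proofs of Propositions A.2 and A.3

*Proof of Proposition A.2.* Replacing $z$ by $z(o_i)$ on each cell gives
$$\langle z,v\rangle_n-\langle z,\bar v\rangle_\mu=\sum_iz(o_i)\,v_i\,(\mu_n-\mu)(Q_i)+O(\varepsilon[z]_1\|v\|_n),$$
which proves the first estimate in part 1. For the energies, we use the identities
$$b_*(z,v)=\langle\mathcal L_*z,v-\bar v\rangle_n+\sum_{i\sim j}(v_i-v_j)J_{ij}(z)+\langle\mathcal L_\varepsilon z,\bar v-\mathcal Iv\rangle_\mu+D_\varepsilon(z,\mathcal Iv),\tag{A.5}$$
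$$\mathcal L_*z(x)=\mathcal L_\varepsilon z(x)+2\sum_jJ_j(z;x).\tag{A.6}$$
The sum in (A.6) has boundedly many nonzero terms.

Let $Z_i=\|z\|_{C^2(B(o_i,3\varepsilon))}$. Subtract from $z$ the linear function of $\iota$ that has the same gradient at $o_i$. The difference has increments at most $C\varepsilon^2Z_i$ along reference edges starting in $Q_i$. Part 2 of Lemma A.5 therefore gives, for $x\in X\cap Q_i$,
$$|J_j(z;x)|\le C(1+\theta/\varepsilon)Z_i,\qquad|J_{ij}(z)|\le C(1+\theta/\varepsilon)Z_i\,\mu(Q_i).$$
By Lemmas A.4 and A.6 and the Cauchy–Schwarz inequality, the first three terms of (A.5) are at most $C\delta[z]_2\|v\|_a$. By Lemma A.4 with $i=1$, the last term is $D(z,\mathcal Iv)+O(\varepsilon[z]_2\|v\|_a)$. This proves part 1.

For part 2, take $z=f_k$ in (A.5) and subtract $\lambda_k\langle f_k,v\rangle_n$. Since $D(f_k,\mathcal Iv)=\lambda_k\langle f_k,\mathcal Iv\rangle_\mu$,
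$$\begin{aligned}\operatorname{res}_k(v)={}&\langle\mathcal L_*f_k-\lambda_kf_k,\,v-\bar v\rangle_n+\sum_{i\sim j}(v_i-v_j)J_{ij}(f_k)-\lambda_k\sum_iv_i\int_{Q_i}f_k\,d(\mu_n-\mu)\\&+\langle\mathcal L_\varepsilon f_k-\lambda_kf_k,\,\bar v-\mathcal Iv\rangle_\mu+(D_\varepsilon-D)(f_k,\mathcal Iv).\end{aligned}$$
By (A.6) and Lemma A.5, $\|\mathcal L_*f_k-\lambda_kf_k\|_n\le C(\varepsilon+\theta/\varepsilon)$. So the first term is at most $C\chi\|v\|_a$. The next two are at most $C\theta\|v\|_a$, by Lemmas A.5 and A.6. The last two are at most $C\varepsilon^2\|v\|_a$, by Lemmas A.4 and A.6.

Part 3 follows from part 4 of Lemma A.5 and from Lemma A.4 with $i=2$. ∎

*Proof of Proposition A.3.* Let $z=T_0\bar\psi$ and $g=g_\psi$. Then $\|z\|_{H^2}+[g]_2\le C$. By Proposition A.2, (A.3) and Lemma A.6, each step in the following chain has an error of at most $C\delta\|v\|_a$:
$$b_*(g,v)+\langle g,v\rangle_n\approx D(z,\mathcal Iv)+\langle z,\mathcal Iv\rangle_\mu=\langle\bar\psi,\mathcal Iv\rangle_\mu\approx\langle\bar\psi,\bar v\rangle_n=\langle\psi,\bar v\rangle_n\approx\langle\psi,v\rangle_n.$$
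We have $b_I=b_*-b_D$ and $b_D(v)\le b_*(v)\le C\|v\|_a^2$. Taking $v=T_I\psi-g$ therefore yields
$$\|T_I\psi-g\|_a\le C\delta+Cb_D(g)^{1/2}.\tag{A.7}$$

For small $r$, split $g=g'+g''$ with $g'=S_\varepsilon(z-S_rz)$ and $g''=S_\varepsilon S_rz$. By (A.3) and (A.4),
$$[g']_1\le Cr,\qquad\|g''\|_{C^1}\le C\,\Xi(r),\qquad\|g''\|_{C^2}\le Cr^{-\bar m/2}.$$
Consequently,
$$b_D(g)^{1/2}\le Cr+C\,\Xi(r)\sqrt\nu.\tag{A.8}$$

Let $\Lambda=\sup_{\|\psi\|_n=1}\operatorname{cap}(T_I\psi)^{1/2}$, which is at most $1$. Since $\langle Rv,\psi\rangle_n=a(Rv,T_I\psi)=\operatorname{cap}(v,T_I\psi)$, we have
$$\|Rv\|_n\le\Lambda\operatorname{cap}(v)^{1/2}.\tag{A.9}$$
In particular, $\|RG\|_n\le\Lambda\sqrt\kappa$. Now
$$\operatorname{cap}(T_I\psi)^{1/2}\le\|T_I\psi-g\|_a+\|g'\|_a+\operatorname{cap}(g'')^{1/2}.$$
Using (A.7), (A.8) and the first inequality in (A.2), we obtain
$$\Lambda\le C\big(\delta+r+\Xi(r)\sqrt s\big)+C_1r^{-\bar m/2}\sqrt s\,\Lambda,$$
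where $C_1$ does not depend on $r$.

Choose $r=(4C_1^2s)^{1/\bar m}$, or let $r\to0$ if $s=0$. The last term is then absorbed into the left side, and $r+\Xi(r)\sqrt s\le C\Theta$. Thus $\Lambda\le C(\delta+\Theta)$, and (A.7)–(A.9) give all the claims. ∎

### A.5 Proof of Theorem 2.5

Let $t_k=(1+\lambda_k)^{-1}$ and $t_k^n=(1+\lambda_k^n)^{-1}$, and let $\Gamma=(t_K-t_{K+1})/4$. Let $\mathsf P$ be the orthogonal projection of $L^2(\mu_n)$ onto $\mathcal F=\operatorname{span}(f_1,\dots,f_K)$. The Gram matrix of these vectors is $I+O(\zeta)$.

**Step 1: the resolvent on $\mathcal F$.** For $k\le K$, put $e_k=T_If_k-t_kf_k$. Then
$$a(e_k,v)=t_k\big(b_D(f_k,v)-\operatorname{res}_k(v)\big).\tag{A.10}$$
Since $b_D(f_k)\le C\nu$, Proposition A.2 and (A.2) give
$$\|e_k\|_a\le C(\chi+\sqrt\nu),\qquad\operatorname{cap}(T_If_k)^{1/2}\le\|e_k\|_a+C\sqrt\kappa.\tag{A.11}$$
Also,
$$\langle f_j,e_k\rangle_n=a(T_If_j,e_k)=a(e_j,e_k)+t_j\,a(e_k,f_j).$$
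Combining this with (A.1), (A.10) and part 3 of Proposition A.2, we get
$$\langle f_j,Tf_k\rangle_n=t_k\mathbf 1_{j=k}+a(e_j,e_k)+t_jt_k\,b_D(f_j,f_k)-\operatorname{cap}(T_If_j,T_If_k)+O(\zeta).\tag{A.12}$$
This step does not require $s$ to be small. It shows that the eigenvalues of $\mathsf PT\mathsf P$ on $\mathcal F$ are $t_k+O(s+\zeta)$.

**Step 2: residuals in $L^2$.** In Steps 2 and 3, assume $s\le c$. For $\|\psi\|_n=1$,
$$\langle e_k,\psi\rangle_n=a(e_k,T_I\psi-g_\psi)+a(e_k,g_\psi).$$
By Proposition A.3, the first term is at most $C(\chi+\sqrt\nu)(\delta+\Theta)$. By (A.10) and both propositions, the second is at most $C\zeta+C\sqrt\nu\,\Theta$. Proposition A.3 and (A.11) also give $\|RT_If_k\|_n\le C(\delta+\Theta)(\chi+\sqrt s)$.

Now $Tf_k-t_kf_k=e_k-RT_If_k$, and $\delta(\chi+\sqrt s)\le C\zeta+s$. Hence
$$\|Tf_k-t_kf_k\|_n\le C\beta,\qquad\beta:=\zeta+\Theta\,(\chi+\sqrt s).\tag{A.13}$$
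In particular, $\|(1-\mathsf P)T\mathsf P\|\le C\beta$. Note that $\beta^2\le C(s+\zeta)$.

**Step 3: proof of part 1.** Let $\psi\perp\mathcal F$ with $\|\psi\|_n=1$. Part 1 of Proposition A.2 gives $\langle\bar\psi,f_k\rangle_\mu=O(\delta)$ for $k\le K$, and $\|\bar\psi\|_\mu\le1+C\theta$. By both propositions and (A.3),
$$\langle\psi,T\psi\rangle_n\le\langle\psi,T_I\psi\rangle_n\le\langle\bar\psi,T_0\bar\psi\rangle_\mu+C(\delta+\Theta)\le t_{K+1}+\Gamma,$$
provided $c$ is small. Young's inequality on the off-diagonal blocks now gives
$$T\le\big(\mathsf PT\mathsf P+C\beta^2\mathsf P\big)+(t_{K+1}+2\Gamma)(1-\mathsf P).\tag{A.14}$$
By Step 1, the first block is at least $t_{K+1}+3\Gamma$ on $\mathcal F$.

The min-max principle bounds $t_k^n$ from below by the $k$-th largest eigenvalue of $\mathsf PT\mathsf P$. By (A.14), it bounds $t_k^n$ from above by the same number plus $C\beta^2$. Therefore
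$$|t_k^n-t_k|\le C(s+\zeta)\quad(k\le K),\qquad t^n_{K+1}\le t_{K+1}+2\Gamma.\tag{A.15}$$
For small $c$, this proves part 1.

**Step 4: the bound on $\kappa$.** Let $K\ge K_0$. Since $\kappa\le\|G\|_a^2\le C$, we may assume $\nu\le c$. Apply (A.14) to the graph $\omega^I$, which has zero capacity and the same $\nu$. With $t_*=t_{K+1}+2\Gamma$, this gives
$$T_I\le t_*+Y,\qquad Y=\mathsf PY\mathsf P\ge\Gamma\mathsf P,\qquad Kt_*+\operatorname{tr}Y\le\sum_{k\le K}t_k+C(\nu+\zeta).$$

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(u_1,\dots,u_K)$. Let $\mathcal R=T_I-T$, so that $0\le\mathcal R\le1$. Then
$$\sum_{k\le K}t_k^n=\operatorname{tr}(\Pi T_I)-\operatorname{tr}(\Pi\mathcal R)\le Kt_*+\operatorname{tr}Y-\Gamma\operatorname{tr}\big((1-\Pi)\mathsf P\big)-\operatorname{tr}(\Pi\mathcal R).$$
As $|t_k^n-t_k|\le\mathcal E_K$, the last two traces, which are nonnegative, are at most $C(\mathcal E_K+\nu+\zeta)$. By (A.1), for $k\le K$,
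$$\operatorname{cap}(T_If_k)=\langle f_k,\mathcal Rf_k\rangle_n\le2\langle\Pi f_k,\mathcal R\Pi f_k\rangle_n+2\|(1-\Pi)f_k\|_n^2\le C(\mathcal E_K+\nu+\zeta).$$
Since $t_kf_k=T_If_k-e_k$, the same bound holds for $\operatorname{cap}(f_k)$, by (A.11).

By Lemma 2.4, $\Phi=(f_1,\dots,f_K)$ is a $C^2$ embedding. Hence each coordinate of $G$ has the form $F\circ\Phi$ for a fixed $F\in C_c^2(\mathbb R^K)$. Lemma A.1 gives
$$\kappa\le C\operatorname{cap}(\Phi)\le C(\mathcal E_K+\nu+\zeta).$$

**Step 5: the bound on $\nu$.** Because $\Phi$ is an embedding, $d_{\mathcal M}(x,y)\le C|\Phi(x)-\Phi(y)|$ on each component. So $\nu\le C\sum_{k\le K}b_D(f_k)$. By (A.11),
$$\|e_k\|_a^2-\operatorname{cap}(T_If_k)\ge-C\big(\kappa+\zeta+\sqrt{\kappa\nu}\big).$$
The min-max principle and (A.12) then yield
$$\sum_{k\le K}t_k^n\ge\operatorname{tr}(\mathsf PT\mathsf P)\ge\sum_{k\le K}t_k+c\nu-C\big(\kappa+\zeta+\sqrt{\kappa\nu}\big).$$
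Young's inequality gives $\nu\le C(\mathcal E_K+\kappa+\zeta)$. ∎

### A.6 Proof of Theorem 2.7

Let $\mathsf J=\{j:\lambda_j=\lambda_k\}\subset\{1,\dots,K\}$. Let $\Pi_{\mathsf J}$ be the orthogonal projection onto the span of the $u_j$, $j\in\mathsf J$. By (A.15), all $t_j^n$ with $j\notin\mathsf J$ stay a fixed distance from $t_k$. Hence (A.13) gives $\|(1-\Pi_{\mathsf J})f_j\|_n\le C\beta$ for $j\in\mathsf J$.

These $f_j$ are almost orthonormal. By counting dimensions, $\Pi_{\mathsf J}$ maps their span onto its range, with bounded inverse. So $u_k=\Pi_{\mathsf J}\tilde f$ for some $\tilde f$ in that span, and $\|u_k-\tilde f\|_n\le C\beta$. Moreover, $\|\tilde f\|_\mu=1+O(\beta)$. The function $f=\tilde f/\|\tilde f\|_\mu$ satisfies the first estimate.

For the second, let $e=T_If-t_kf$ and write
$$t_k^n(u_k-f)=T(u_k-f)+e-RT_If+(t_k-t_k^n)f.$$
We have $\|T\psi\|_a\le\|\psi\|_n$ for all $\psi$, and $\beta\le C(\chi+\sqrt s)$. Together with (A.11) and (A.15), these show that each term on the right has $\|\cdot\|_a$ norm at most $C(\chi+\sqrt s)$. ∎

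### A.7 Proofs of Corollary 2.8 and Proposition 4.1

*Proof of Corollary 2.8.* Let $\Pi_0$ be the orthogonal projection onto the functions that are constant on each $X\cap\mathcal M_l$. Lemma A.6 and the Poincaré inequality for $\mathcal Iv$ give $\|v-\Pi_0v\|_a^2\le Cb_I(v)$.

For $v\in\operatorname{span}(u_1,\dots,u_N)$, the competitor $\Pi_0v-v$ then shows that
$$\operatorname{cap}(\Pi_0v)\le Cb(v)\le C\lambda_N^n\|v\|_n^2.$$
If $\lambda_N^n$ is small, $\Pi_0$ maps this span onto its range, with bounded inverse. So $\operatorname{cap}(\mathbf 1_{\mathcal M_l})\le C\lambda_N^n$. If $\lambda_N^n$ is not small, the same bound is trivial.

Let $\mathbf e=(\mathbf 1_{\mathcal M_l})_{l\le N}$ and $V=R\mathbf e$. On an outer edge,
$$\sqrt2=|\mathbf e(x)-\mathbf e(y)|\le|(\mathbf e-V)(x)-(\mathbf e-V)(y)|+|V(x)|+|V(y)|.$$
Square this, multiply by $n^{-2}\omega^O_{xy}|\iota x-\iota y|^2$, and sum. Locality gives
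$$\operatorname{cap}(\iota)\le b_O(\iota)\le Cb_O(\mathbf e-V)+C\|V\|_n^2\le C\operatorname{cap}(\mathbf e).$$
Thus $\kappa\le C\lambda_N^n$. The other claims follow from Theorem 2.5, since $\lambda_N=0$ implies $\lambda_N^n\le\mathcal E_K$. ∎

*Proof of Proposition 4.1.* Fix a small $\alpha$. For small $\varepsilon$, the inner weights equal $\omega^*$, so $\nu=0$. Let $Z_t\subset\mathcal M$ be the $t$-neighborhood of the intersections, so that $\mu(Z_t)\le Ct^j$. By the intersection assumption, both ends of every outer edge lie in $Z_{C_2\varepsilon}$ for a constant $C_2$.

*Upper bound.* If $\phi=1$ on $Z_{C_2\varepsilon}$, the competitor $\phi G$ gives $\kappa\le C[\phi]_1^2$. For $j=1$, take $\phi=1$. For $j=2$, take a logarithmic cutoff between the distances $C_2\varepsilon$ and $\sqrt\varepsilon$. For $j\ge3$, take a cutoff between the distances $C_2\varepsilon$ and $2C_2\varepsilon$. In each case $[\phi]_1^2\le C\kappa_j(\varepsilon)$.

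*Lower bound.* Choose $\mathcal M_l$ and $\mathcal M_{l'}$ meeting in codimension $j$. Let $b'$ be the energy of the edges between them, and let $Z'_t$ be the $t$-neighborhood of their intersection in the two manifolds. Each sample point of $\mathcal M_l\cap Z'_{\varepsilon/4}$ has at least $cn\varepsilon^m$ neighbors in $\mathcal M_{l'}$. Hence $b'(\mathbf 1_{\mathcal M_l})\ge c\varepsilon^{j-2}$.

In the $j$ normal variables, use Hardy's inequality for $j\ge3$, its logarithmic form for $j=2$, and the one-dimensional Sobolev inequality for $j=1$. These give
$$\int_{Z'_{C\varepsilon}}g^2\,d\mu\le C\varepsilon^j\kappa_j(\varepsilon)^{-1}\|g\|_{H^1}^2.$$
Apply this to $g=\mathcal Iv$. With Lemma A.6, we obtain for every $v$
$$b'(v)\le C\varepsilon^{-2}\int_{Z'_{C_2\varepsilon}}v^2\,d\mu_n\le C\varepsilon^{j-2}\kappa_j(\varepsilon)^{-1}\|v\|_a^2.$$
Taking $v=R\mathbf 1_{\mathcal M_l}$, and using $\varepsilon^{j-2}\ge\kappa_j(\varepsilon)$, we conclude that
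$$c\varepsilon^{j-2}\le2b_O(\mathbf 1_{\mathcal M_l}-v)+2b'(v)\le C\varepsilon^{j-2}\kappa_j(\varepsilon)^{-1}\kappa.\qquad∎$$
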